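# Gödel Modal Logic with Involution: A Short Proof of the Finite Model Property and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$ is the $[0,1]$-valued Gödel modal logic with the negation $x\mapsto 1-x$. Bílková, Ferguson, and Kozhemiachenko showed that its valid formulas are exactly those valid in finite $\mathsf F$-models, where the values of modal formulas are rounded, and that validity is PSPACE-complete. We give a short proof of both results, over all frames and over crisp frames. The main step turns any $\mathsf F$-model into a standard model by taking its product with the group of order automorphisms of $[0,1]$ that commute with $1-x$. The complexity bound then follows by evaluating a formula in a guessed finite tree, with no proof calculus.

## 1 Introduction

A belief may be stronger than another belief, and it may also be stronger than its own negation. Gödel modal logic with involution, $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$, was proposed in [1, 2] to express comparisons of both kinds. Reasoning in it is complicated by the fact that modal values are infima and suprema that need not be attained. As a result, some formulas can only be refuted in infinite models.

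Two theorems of [2] overcome this difficulty. The first says that finite models suffice if modal values are suitably rounded [2, Theorem 1]. The second says that validity is PSPACE-complete [2, Theorem 3]. We derive both from one observation: *rounding a number down or up is the same as taking the infimum or supremum of its images under the automorphisms that fix the rounding points*. We first recall the relevant earlier work.

**Gödel modal logics.** The failure of the finite model property without involution was observed by Caicedo and Rodríguez [8], whose completeness proofs already compose valuations with order-preserving maps. Metcalfe and Olivetti [12] proved that the $\Box$- and $\lozenge$-fragments are PSPACE-complete. Models with rounding are due to Caicedo, Metcalfe, Rodríguez, and Rogger [6, 7] (see also [13]), who used them to obtain PSPACE-completeness for the language with both modalities. To pass from a rounded model to a standard one, they unravel it into a tree and proceed by induction on height, replacing each subtree with infinitely many distorted copies. The recent PSPACE result of [10] concerns a different logic, in which all infima and suprema are attained.

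**Gödel logics with involution.** The propositional logic comes from [9]. The involution is not definable from the order, so the general theorem of [7] does not cover it. The proof in [2] adapts the tree construction of [6] to rounding sets closed under $1-x$. It then builds a constraint tableaux calculus and analyses proof search in it. An epistemic variant is treated by tableaux in [3].

**Gödel description logics.** Involution is also common in fuzzy description logics. For the Gödel version of $\mathcal{ALC}$, an automata construction gives an exponential-time procedure even when infima and suprema need not be attained [4]. For more expressive logics over models where they are attained, there are tableaux and reductions to classical reasoning [5].

**Contributions and plan of the paper.** We prove [2, Theorems 1 and 3] in full and use no lemma from the papers above. The only external results we need are the theorems of Ladner and Savitch, stated in Section 4. There are two simplifications.

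- A single product construction (Lemma 2) replaces the unravelling, the induction on height, and the sequences of order embeddings. It applies to every $\mathsf F$-model and is verified by one induction on formulas. The idea of taking distorted copies belongs to [6]. Indexing the copies by the whole automorphism group is, to the best of our knowledge, new.
- The decision procedure just computes truth values in a finite model while guessing it. Hence it needs no tableau rules, systems of inequalities, or soundness and completeness theorem for a calculus. We make no claim about the particular calculus of [2, Theorem 2].

The remaining ingredients are familiar. The selection of witnesses in Lemma 3 streamlines the one in [6, 2]. Bounding the set of truth values and searching depth-first follows the approach of [7, 11], and the lower bound uses the translation of [12].

Section 2 fixes the language and its standard semantics. Section 3 proves the finite model property, and Section 4 deduces the complexity result. Section 5 concludes.

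## 2 Language and standard semantics

Formulas are built from a countable set $\mathtt{Prop}$ of variables:
$$\phi::=p\mid{\sim}\phi\mid(\phi\wedge\phi)\mid(\phi\to\phi)\mid\Box\phi\mid\lozenge\phi .$$
For $a,b\in[0,1]$, let $a\wedge_{\mathsf G}b=\min(a,b)$. Let $a\to_{\mathsf G}b$ be $1$ if $a\le b$, and $b$ otherwise.

**Definition 1 (Standard models).** A *frame* is a pair $\langle W,R\rangle$ with $W\ne\varnothing$ and $R:W\times W\to[0,1]$. We write $wRu$ for $R(w,u)$. A frame, or a model on it, is *crisp* if $R$ takes values in $\{0,1\}$. A *standard model* $\langle W,R,v\rangle$ is a frame with a map $v:\mathtt{Prop}\times W\to[0,1]$, extended to all formulas by
$$v({\sim}\phi,w)=1-v(\phi,w),\qquad v(\phi\circ\chi,w)=v(\phi,w)\circ_{\mathsf G}v(\chi,w)\quad\text{for }\circ\in\{\wedge,\to\},$$
$$v(\Box\phi,w)=\inf_{u\in W}\big(wRu\to_{\mathsf G}v(\phi,u)\big),\qquad v(\lozenge\phi,w)=\sup_{u\in W}\big(wRu\wedge_{\mathsf G}v(\phi,u)\big).$$
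A formula is *$\mathbf{K}\mathsf{G}_{\mathsf{inv}}$-valid* (*on crisp frames*) if it has value $1$ at all states of all (crisp) standard models.

**Convention 1.** We abbreviate $\phi\to{\sim}(p\to p)$ as $\neg\phi$. Thus $\neg\neg\phi$ has value $1$ where $\phi$ has a positive value, and $0$ elsewhere. The modal depth of $\phi$ is denoted by $\mathrm{md}(\phi)$.

Note that a state $u$ with $wRu=0$ contributes $1$ to the infimum and $0$ to the supremum. Such states can therefore be ignored in modal clauses.

## 3 Semantics with the finite model property

A *scale* is a finite set $S\subseteq[0,1]$ that contains $0,\frac12,1$ and is closed under $x\mapsto1-x$. Every scale has an odd number of elements. For $x\in[0,1]$, put
$$\lfloor x\rfloor_S=\max\{t\in S\mid t\le x\},\qquad\lceil x\rceil_S=\min\{t\in S\mid t\ge x\}.$$

**Definition 2 ($\mathsf F$-models [2]).** An *$\mathsf F$-model* $\langle W,R,T,v\rangle$ consists of a frame, a scale $T(w)$ for each $w\in W$, and a map $v:\mathtt{Prop}\times W\to[0,1]$. The propositional clauses are those of Definition 1, and
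$$v(\Box\phi,w)=\Big\lfloor\inf_{u\in W}\big(wRu\to_{\mathsf G}v(\phi,u)\big)\Big\rfloor_{T(w)},\qquad v(\lozenge\phi,w)=\Big\lceil\sup_{u\in W}\big(wRu\wedge_{\mathsf G}v(\phi,u)\big)\Big\rceil_{T(w)}.$$
The model is *finite* if $W$ is finite. A formula is *valid* in it if it has value $1$ at every state.

Rounding turns infima into minima and suprema into maxima. For every scale $S$ and every nonempty family $(x_u)$ in $[0,1]$,
$$\big\lfloor\inf_u x_u\big\rfloor_S=\min_u\,\lfloor x_u\rfloor_S,\qquad\big\lceil\sup_u x_u\big\rceil_S=\max_u\,\lceil x_u\rceil_S.\tag{1}$$
Indeed, the minimum exists because $S$ is finite, and for $t\in S$ we have $t\le\inf_u x_u$ iff $t\le\lfloor x_u\rfloor_S$ for all $u$. The second equation is dual.

We will need only finitely many $\mathsf F$-models for each formula.

**Definition 3 (Small models).** Let $\phi$ have length $n$, modal depth $d$, and let $\mu_1,\dots,\mu_m$ be its subformulas of the form $\Box\chi$ or $\lozenge\chi$. Put $N=2(n+1)n^n+2$, and let $D$ be the scale $\{0,\frac1N,\frac2N,\dots,1\}$. Let $W_\phi$ be the tree of sequences over $\{1,\dots,m\}$ of length at most $d$. Its root is the empty sequence $\varepsilon$, and the children of a sequence $s$ of length $|s|<d$ are $s1,\dots,sm$.

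An $\mathsf F$-model $\langle W_\phi,R,T,v\rangle$ is *$\phi$-small* if for all $s,s'\in W_\phi$:

- $sRs'\in D$, and $sRs'=0$ unless $s'$ is a child of $s$;
- $T(s)\subseteq D$ and $|T(s)|\le2m+3$;
- $v(p,s)\in D$ for all $p$, and $v(p,s)=0$ if $p$ does not occur in $\phi$.

We can now state the main theorem.

**Theorem 1.** *For every formula $\phi$, the following are equivalent.*

1. *$\phi$ is $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$-valid.*
2. *$\phi$ is valid in all $\mathsf F$-models.*
3. *$\phi$ is valid in all finite $\mathsf F$-models.*
4. *$\phi$ has value $1$ at the root of every $\phi$-small model.*

*The equivalence also holds when all four items are restricted to crisp frames.*

Let $\mathsf{Aut}$ be the group of increasing bijections $g:[0,1]\to[0,1]$ such that $g(1-x)=1-g(x)$ for all $x$. Every $g\in\mathsf{Aut}$ fixes $0,\frac12,1$ and maps scales to scales. Since $g$ is an order automorphism, it also preserves infima and suprema, and
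$$\begin{aligned}g(a\wedge_{\mathsf G}b)&=g(a)\wedge_{\mathsf G}g(b),&\qquad g(\lfloor a\rfloor_S)&=\lfloor g(a)\rfloor_{g[S]},\\ g(a\to_{\mathsf G}b)&=g(a)\to_{\mathsf G}g(b),&g(\lceil a\rceil_S)&=\lceil g(a)\rceil_{g[S]}.\end{aligned}\tag{2}$$
We write $h\equiv_S g$ if $h$ and $g$ agree on $S$. Part (b) of the next lemma is the observation announced in the introduction.

**Lemma 1.**

(a) *The increasing bijection between two scales of the same size extends to a member of $\mathsf{Aut}$.*

(b) *Let $S$ be a scale, $g\in\mathsf{Aut}$, and $x\in[0,1]$. Then, with $h$ ranging over $\mathsf{Aut}$,*
$$\inf_{h\equiv_S g}h(x)=g(\lfloor x\rfloor_S),\qquad\sup_{h\equiv_S g}h(x)=g(\lceil x\rceil_S).$$

*Proof.* (a) In any scale, $x\mapsto1-x$ exchanges the $i$th smallest and the $i$th largest element. So the bijection commutes with this map, that is, its graph is symmetric about the point $(\frac12,\frac12)$. Joining consecutive points of the graph by line segments gives an increasing bijection of $[0,1]$ with the same symmetry.

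(b) The claim is trivial if $x\in S$. Otherwise, let $a=\lfloor x\rfloor_S$ and $b=\lceil x\rceil_S$, so that $a<x<b$. We show that the values $h(x)$ with $h\equiv_S g$ form exactly the interval $(g(a),g(b))$.

They lie in this interval because each $h$ is increasing. Conversely, take $y\in(g(a),g(b))$. As $\frac12\in S$, the gaps $(a,b)$ and $(1-b,1-a)$ of $S$ are distinct. The scale $S\cup\{x,1-x\}$ has one new point in each of them. The scale $g[S]\cup\{y,1-y\}$ has one new point in each of the two corresponding gaps of $g[S]$. Hence the increasing bijection between these scales agrees with $g$ on $S$ and sends $x$ to $y$. By (a), it extends to the required $h$. ∎

To obtain a standard model from an $\mathsf F$-model, we take one copy of each state for each automorphism. A copy of $w$ is linked to the copies of $u$ whose automorphisms agree with its own on $T(w)$.

**Lemma 2.** *Let $\mathfrak M=\langle W,R,T,v\rangle$ be an $\mathsf F$-model. Define a standard model $\widehat{\mathfrak M}=\langle W\times\mathsf{Aut},\widehat R,\widehat v\rangle$ by*
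$$(w,g)\,\widehat R\,(u,h)=\begin{cases}h(wRu)&\text{if }h\equiv_{T(w)}g,\\0&\text{otherwise,}\end{cases}\qquad\widehat v(p,(w,g))=g(v(p,w)).$$
*Then $\widehat v(\phi,(w,g))=g(v(\phi,w))$ for all $\phi$, $w$, and $g$. If $\mathfrak M$ is crisp, then so is $\widehat{\mathfrak M}$.*

*Proof.* Crispness is preserved because automorphisms fix $0$ and $1$. We prove the equation by induction on $\phi$. It holds for variables by definition. The propositional cases follow from (2) and $g(1-x)=1-g(x)$.

Let $\phi=\Box\chi$. Put $S=T(w)$ and $x_u=wRu\to_{\mathsf G}v(\chi,u)$. States $(u,h)$ with $h\not\equiv_S g$ can be ignored, so
$$\begin{aligned}
\widehat v(\Box\chi,(w,g))&=\inf_{u\in W}\ \inf_{h\equiv_S g}\big(h(wRu)\to_{\mathsf G}h(v(\chi,u))\big)&&\text{by the induction hypothesis}\\
&=\inf_{u\in W}\ \inf_{h\equiv_S g}h(x_u)&&\text{by (2)}\\
&=\inf_{u\in W}g(\lfloor x_u\rfloor_S)&&\text{by Lemma 1(b)}\\
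&=g(v(\Box\chi,w))&&\text{by (1).}
\end{aligned}$$
For $\phi=\lozenge\chi$, put $y_u=wRu\wedge_{\mathsf G}v(\chi,u)$. The same steps give
$$\widehat v(\lozenge\chi,(w,g))=\sup_{u\in W}\ \sup_{h\equiv_S g}h(y_u)=\sup_{u\in W}g(\lceil y_u\rceil_S)=g(v(\lozenge\chi,w)).\qquad∎$$

**Example 1.** The formula $\Box\neg\neg p\to\neg\neg\Box p$ holds in every finite standard model [8]. Consider an $\mathsf F$-model with two states $w,u$, whose only nonzero edge is $wRu=1$. Let $v(p,u)=\frac14$, and let both scales be $\{0,\frac12,1\}$. At $w$, the value of $\Box\neg\neg p$ is $1$, while that of $\Box p$ is rounded to $0$. So the formula fails at $w$.

In the product, $(w,\mathrm{id})$ sees every $(u,h)$, and the values of $p$ at these states fill the interval $(0,\frac12)$. The rounded value $0$ has become a true infimum.

For the converse direction, we keep one successor for each modal subformula and then move all values into $D$.

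**Lemma 3.** *If $v(\phi,w_\varepsilon)<1$ for a state $w_\varepsilon$ of a standard model $\mathfrak M=\langle W,R,v\rangle$, then $\phi$ has value less than $1$ at the root of some $\phi$-small model. If $\mathfrak M$ is crisp, this model can be chosen crisp.*

*Proof.* We use the notation of Definition 3. For $w\in W$, let $S(w)$ be the least scale containing $v(\mu_1,w),\dots,v(\mu_m,w)$. It has at most $2m+3$ elements. Rounding to $S(w)$ does not change $v(\mu_i,w)$, so (1) gives
$$v(\mu_i,w)=\begin{cases}\min_{u\in W}\lfloor wRu\to_{\mathsf G}v(\chi,u)\rfloor_{S(w)}&\text{if }\mu_i=\Box\chi,\\[2pt]\max_{u\in W}\lceil wRu\wedge_{\mathsf G}v(\chi,u)\rceil_{S(w)}&\text{if }\mu_i=\lozenge\chi.\end{cases}\tag{3}$$
Starting from $w_\varepsilon$, choose a state $w_s$ for each $s\in W_\phi$ by letting $w_{si}$ be a state $u$ that attains the extremum in (3) for $\mu_i$ and $w=w_s$. Define an $\mathsf F$-model $\mathfrak M'=\langle W_\phi,R',T',v'\rangle$ by
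$$sR'(si)=w_sRw_{si},\qquad T'(s)=S(w_s),\qquad v'(p,s)=v(p,w_s)\ \text{ for }p\text{ in }\phi.$$
All other edges and variables get value $0$.

We claim that $v'(\psi,s)=v(\psi,w_s)$ for every subformula $\psi$ of $\phi$ and every $s$ with $|s|+\mathrm{md}(\psi)\le d$. The proof is by induction on $\psi$, and the non-modal cases are immediate. Let $\psi=\mu_i=\Box\chi$. Then $|s|<d$, and the induction hypothesis applies to $\chi$ at all children of $s$. Together with (1), it yields
$$v'(\mu_i,s)=\min_{1\le j\le m}\lfloor w_sRw_{sj}\to_{\mathsf G}v(\chi,w_{sj})\rfloor_{S(w_s)}.$$
This is the minimum in (3), restricted to a set of states that includes the minimiser $w_{si}$. It therefore equals $v(\mu_i,w_s)$. For $\mu_i=\lozenge\chi$, the same argument applies to the maximum in (3). In particular, $v'(\phi,\varepsilon)<1$.

It remains to move the values into $D$. The tree has at most $(m+1)^d\le n^n$ states. Each state $s$ contributes at most $n+1$ numbers: the $m$ values $v(\mu_i,w_s)$, the values of the at most $n-m$ variables of $\phi$, and the weight of its incoming edge. The least scale containing all these numbers has at most $2(n+1)n^n+3=N+1$ elements. By adding pairs $\{x,1-x\}$, enlarge it to a scale $V$ with exactly $N+1$ elements.

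By Lemma 1(a), some $g\in\mathsf{Aut}$ maps $V$ onto $D$. Apply $g$ to all edge weights, scales, and values of variables in $\mathfrak M'$. The resulting model is $\phi$-small, and it is crisp if $\mathfrak M$ is. By (2), $g$ commutes with all operations in Definition 2, so the value of each formula is replaced by its image under $g$. Thus $\phi$ has value $g(v'(\phi,\varepsilon))<1$ at the root. ∎

*Proof of Theorem 1.* Lemma 2 with $g=\mathrm{id}$ gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are trivial, and Lemma 3 gives $4\Rightarrow1$. Both lemmas preserve crispness. ∎

**Remark.** Using all automorphisms also avoids a difficulty caused by the involution. In the proof of [2, Lemma 2], a single embedding $h$ is required to commute with $1-x$ and to compress every gap of a scale towards its left end. As stated, these requirements conflict: $h[(0,\frac12)]=(0,\frac14)$ forces $h[(\frac12,1)]=(\frac34,1)$. Lemma 1(b) only moves one pair $\{x,1-x\}$ at a time, so the conflict does not arise.

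## 4 Complexity

We use two classical results. Ladner's theorem [11] states that validity in the classical modal logic $\mathbf K$ is PSPACE-complete. Savitch's theorem [14] implies that every problem decidable in nondeterministic polynomial space is in PSPACE.

**Theorem 2.** *$\mathbf{K}\mathsf{G}_{\mathsf{inv}}$-validity is PSPACE-complete. So is $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$-validity on crisp frames.*

*Proof.* For hardness, write a classical modal formula $\alpha$ using ${\sim},\wedge,\Box$, and obtain $\alpha^*$ by replacing every variable $p$ with $\neg\neg p$. A standard model $\langle W,R,v\rangle$ determines a classical Kripke model on $W$, in which $w$ sees $u$ iff $wRu>0$, and $p$ is true at $w$ iff $v(p,w)>0$.

By induction, $v(\alpha^*,w)$ is $1$ if $\alpha$ is true at $w$, and $0$ otherwise. For the $\Box$ case, observe that $r\to_{\mathsf G}1=1$ for all $r$, while $r\to_{\mathsf G}0$ is $0$ for $r>0$ and $1$ for $r=0$. Every classical model arises in this way from a crisp standard model. Hence $\alpha$ is $\mathbf K$-valid iff $\alpha^*$ is valid, iff $\alpha^*$ is valid on crisp frames. Hardness follows from Ladner's theorem.

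For the upper bound, fix $\phi$ and use the notation of Definition 3. The following nondeterministic procedure $\mathrm{Eval}(k)$ returns a table $a$ that assigns a value to each subformula of $\phi$.

1. Guess a scale $S\subseteq D$ with $|S|\le2m+3$, and a value $a(p)\in D$ for each variable $p$ of $\phi$.
2. If $k>0$, then for $j=1,\dots,m$ in turn, guess $r_j\in D$, call $\mathrm{Eval}(k-1)$, and store the returned table $b_j$. In the crisp case, require $r_j\in\{0,1\}$.
3. Complete $a$ in order of formula length, using the propositional clauses and
$$a(\Box\chi)=\min_j\lfloor r_j\to_{\mathsf G}b_j(\chi)\rfloor_S,\qquad a(\lozenge\chi)=\max_j\lceil r_j\wedge_{\mathsf G}b_j(\chi)\rceil_S.$$
If $k=0$, these values are $1$ and $0$, respectively. Return $a$.

Run $\mathrm{Eval}(d)$ and accept iff the returned table has $a(\phi)<1$.

The calls made in a run form the tree $W_\phi$. The guesses specify a $\phi$-small model on this tree, and every $\phi$-small model is specified by some run. In the crisp case, the same holds for crisp $\phi$-small models. By (1), step 3 is the truth definition of $\mathsf F$-models, so each call returns the values of the subformulas at its state. By Theorem 1, some run accepts iff $\phi$ is not valid (on crisp frames, in the crisp case).

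All computed values lie in $D$. We store them by their numerators, which take $O(\log N)=O(n\log n)$ bits. Each call stores $O(n^2)$ values, and at most $d+1$ calls are active at any time. The procedure thus uses $O(n^4\log n)$ space. By Savitch's theorem, non-validity is in PSPACE, and hence so is validity. ∎

The guesses of an accepting run form a finite $\mathsf F$-countermodel to $\phi$. Lemma 2 converts it into an explicit standard countermodel.

## 5 Conclusion

We have reproved that $\mathbf{K}\mathsf{G}_{\mathsf{inv}}$ has the finite model property with respect to $\mathsf F$-models and that its validity problem is PSPACE-complete, both over all frames and over crisp frames. Equation (1) provides the witnesses needed to make a standard countermodel finite. Lemma 1(b) provides the limits needed to undo the rounding. The decision procedure is then an evaluation of the formula in a finite tree.

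The product of Lemma 2 does not require the frame to be a tree, so it may be useful for other classes of frames. It need not preserve conditions such as transitivity, however. We leave open which further frame conditions can be handled by a variant of the construction.
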